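# A short proof of Powell's convergence theorem for a wide range of trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a differentiable function of $n$ variables that is bounded below, and whose gradient is Lipschitz continuous on the level set of the starting point. Powell proved that, for any $\varepsilon>0$, a wide range of monotone trust region methods reach a point with $\|\nabla F\|\le\varepsilon$ in finitely many iterations. In these methods each trial step reduces a quadratic model at least as much as the Cauchy step, and the second derivatives of the models grow at most linearly with the iteration number $k$. The new radius is bounded below in terms of the Cauchy step. It contracts after a failure, and after a success it may grow by a bounded factor or jump to a fixed value. We give a short, self-contained proof of this theorem under its original hypotheses. Instead of counting the successful iterations, we add a weighted logarithm of the scaled radius to $F$. Without termination, this sum would be bounded below, and yet it would fall by at least a constant multiple of $1/(k\log k)$ for every large $k$.

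## 1. Introduction

Suppose that a differentiable function $F(x)$, $x\in\mathcal R^n$, is to be minimized from a given starting point $x_1$. On its $k$-th iteration, a trust region method has a point $x_k$, a radius $\Delta_k>0$ and a symmetric matrix $B_k$. With $g_k=\nabla F(x_k)$, they define the model

$$Q_k(s)=F(x_k)+s^Tg_k+\tfrac12 s^TB_ks\;\approx\;F(x_k+s),\qquad \|s\|\le\Delta_k. \tag{1.1}$$

The calculation stops if

$$\|g_k\|\le\varepsilon, \tag{1.2}$$

where $\varepsilon$ is a positive tolerance. Otherwise a trial step $s_k$ is chosen, and it is judged by the predicted reduction and the ratio

$$P_k=F(x_k)-Q_k(s_k),\qquad \rho_k=\frac{F(x_k)-F(x_k+s_k)}{P_k}. \tag{1.3}$$

Powell (2008) proved that the test (1.2) is eventually satisfied by every method in the range that is stated in Section 2. His assumptions on the objective function, which are also ours, are that $F$ is bounded below and that, for some constant $\Lambda>0$,

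$$\|\nabla F(x)-\nabla F(y)\|\le\Lambda\|x-y\|,\qquad x,y\in\mathcal L=\{x:F(x)\le F(x_1)\}. \tag{1.4}$$

Two features of the theorem account for most of the length of his proof. Firstly, condition (1.4) says nothing outside $\mathcal L$, and a trial step may leave that set. Powell follows the step for as long as $F$ does not exceed $F(x_k)$, bounds a Taylor remainder on that part, shows that the part is the whole step, and then estimates $\rho_k$. We replace these stages by the sign of one derivative at the minimum of a function of one variable.

Secondly, $\|B_k\|$ may grow like $k$, while a single successful iteration may raise the radius from order $1/k$ to a constant. Powell derives a lower bound on the number of successes among the first $\ell$ iterations, inverts it, groups the successes into dyadic blocks, and estimates the size of each block. We replace all of this counting by an inequality between consecutive iterations.

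Related results for unbounded matrices $B_k$ are given by Powell (1984), Toint (1988), Grapiglia, Yuan and Yuan (2015), Diouane, Habiboullah and Orban (2024), and Rieussec and Bastin (2026). In those results the radius, or a parameter that controls it, grows by at most a constant factor on each iteration, so they do not contain the present theorem. The only earlier proof of the full statement that we know is that of Powell (2008).

Our two lemmas are his in substance, and so is the observation that $\Delta_{k+1}/\Delta_k=O(k)$. Potential functions that combine the objective with the squared radius are used for stochastic trust region methods, for instance by Chen, Menickelly and Scheinberg (2018). A potential containing the logarithm of a step size is used for evolution strategies by Akimoto, Auger and Glasmachers (2018). Minimizing a function after adding a linear term is the device of the usual proof of Darboux's theorem on derivatives. Our contributions are the application of that device to the ratio test, and the weighted potential (3.8).

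Section 2 lists the conditions on the methods. Section 3 contains the whole proof, which relies on none of the works above. Section 4 gives an example that explains why the theory for bounded growth factors does not carry over, and it notes some by-products of the proof.

## 2. The range of methods

The conditions below are those of Powell (2008). Arithmetic is exact, norms are Euclidean, and the constants satisfy

$$0<\alpha\le\beta<1<\gamma,\qquad 0<\rho_*<1,\qquad \Delta_*>0,\qquad \lambda,\mu\ge0.$$

The Cauchy step $\widehat s_k$ is the multiple of $g_k$ that gives the least value of $Q_k$ among the multiples of length at most $\Delta_k$. The trial step may be any vector such that

$$\|s_k\|\le\Delta_k\qquad\text{and}\qquad Q_k(s_k)\le Q_k(\widehat s_k). \tag{2.1}$$

We call the $k$-th iteration a *success* if $\rho_k\ge\rho_*$, and a *failure* otherwise. The next radius may be any number such that

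$$\left.\begin{array}{rll}\alpha\|\widehat s_k\|\le\Delta_{k+1}\le&\beta\Delta_k&\text{after a failure}\\[2pt] \|\widehat s_k\|\le\Delta_{k+1}\le&\max[\Delta_*,\gamma\Delta_k]&\text{after a success}\end{array}\right\}, \tag{2.2}$$

and the next point may be any vector such that

$$\left.\begin{array}{ll}F(x_{k+1})\le F(x_k)&\text{after a failure}\\[2pt] F(x_{k+1})\le F(x_k+s_k)&\text{after a success}\end{array}\right\}. \tag{2.3}$$

In particular, $F(x_k)$ never increases, so every $x_k$ is in $\mathcal L$. The only restriction on the symmetric matrices is

$$\|B_k\|\le\lambda+\mu k,\qquad k=1,2,3,\ldots. \tag{2.4}$$

## 3. The proof of termination

We argue by contradiction, supposing throughout this section that $\|g_k\|>\varepsilon$ for every $k$. Fix $\delta\in(0,\Delta_1]$ so small that $(\Lambda+\lambda+\mu)\,\delta<\frac12(1-\rho_*)\,\varepsilon$, and put $r_k=\min[\Delta_k,\delta/k]$. Then condition (2.4) gives

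$$(\Lambda+\|B_k\|)\,r_k<\tfrac12(1-\rho_*)\,\varepsilon. \tag{3.1}$$

**Lemma 1** Every iteration satisfies

$$\|\widehat s_k\|\ge r_k\qquad\text{and}\qquad P_k\ge\tfrac12\varepsilon r_k. \tag{3.2}$$

If $\Delta_k\le\delta/k$, then the iteration is a success.

**Proof** By (3.1), the function $\phi(t)=Q_k(-t\,g_k/\|g_k\|)$ has the slope

$$\phi'(t)\le-\|g_k\|+\|B_k\|\,r_k<-\tfrac12\varepsilon,\qquad |t|\le r_k. \tag{3.3}$$

Hence its least value on $[-\Delta_k,\Delta_k]$ is not attained in $(-r_k,r_k)$, and that value is at most $\phi(r_k)\le F(x_k)-\frac12\varepsilon r_k$. With (2.1), this proves (3.2).

Now let $\Delta_k\le\delta/k$, so that $\|s_k\|\le\Delta_k=r_k$. Let $\tau$ minimize the continuous function

$$\psi(t)=F(x_k+ts_k)+t\rho_*P_k,\qquad 0\le t\le1. \tag{3.4}$$

Since $\psi(\tau)\le\psi(0)$, the point $x_k+\tau s_k$ is in $\mathcal L$, so (1.4) applies to this point and $x_k$. Using also $s_k^Tg_k=-P_k-\frac12s_k^TB_ks_k$, and then (3.1) and (3.2), we find

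$$\psi'(\tau)\le s_k^Tg_k+\Lambda r_k^2+\rho_*P_k\le(\Lambda+\|B_k\|)\,r_k^2-(1-\rho_*)P_k<0. \tag{3.5}$$

A minimizer with negative slope must be the right end-point. Thus $\tau=1$ and $\psi(1)\le\psi(0)$, which is the statement $\rho_k\ge\rho_*$. $\square$

**Lemma 2** Let $\eta=\frac14\rho_*\varepsilon\alpha\delta$. Then

$$\Delta_k\ge\alpha\delta/k\ \text{ for every }k,\qquad F(x_k)-F(x_{k+1})\ge2\eta/k\ \text{ for every success.} \tag{3.6}$$

**Proof** The first bound holds for $k=1$, and we proceed by induction, using (2.2) and Lemma 1. If $\Delta_k\le\delta/k$, then the iteration is a success, so $\Delta_{k+1}\ge r_k=\Delta_k\ge\alpha\delta/k$. Otherwise $\Delta_{k+1}\ge\alpha r_k=\alpha\delta/k$. In both cases $\Delta_{k+1}\ge\alpha\delta/(k+1)$.

It follows that $r_k\ge\alpha\delta/k$. By (2.3) and (3.2), a success therefore reduces $F$ by at least $\rho_*P_k\ge\frac12\rho_*\varepsilon r_k\ge2\eta/k$. $\square$

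**Theorem** Let $F$ be differentiable and bounded below, let (1.4) hold, and let the iterations obey (2.1)–(2.4). Then, for any $\varepsilon>0$, the test $\|\nabla F(x_k)\|\le\varepsilon$ is satisfied for some $k$.

**Proof** Suppose not, so that the lemmas apply. Put $z_k=k\Delta_k/(\alpha\delta)\ge1$. By (2.2) and (3.6), the ratio $z_{k+1}/z_k=(1+1/k)\,\Delta_{k+1}/\Delta_k$ is at most $(1+1/k)\beta$ for a failure, and at most $2\max[\Delta_*k/(\alpha\delta),\gamma]$ for a success. Hence, fixing $\sigma\in(\beta,1)$, there is an integer $m\ge2$ such that, for all $k\ge m$,

$$\frac{z_{k+1}}{z_k}\le\begin{cases}\sigma&\text{for a failure,}\\ \sigma k^2&\text{for a success.}\end{cases} \tag{3.7}$$

Consider the numbers

$$V_k=F(x_k)+\eta\,\frac{\log z_k}{k\log k},\qquad k\ge m. \tag{3.8}$$

They satisfy

$$V_k-V_{k+1}\;\ge\;F(x_k)-F(x_{k+1})-\eta\,\frac{\log(z_{k+1}/z_k)}{k\log k}\;\ge\;\frac{\eta\log(1/\sigma)}{k\log k}. \tag{3.9}$$

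The first inequality holds because $\log z_{k+1}\ge0$ and $k\log k$ increases with $k$. For a failure, the second one follows from (3.7) and $F(x_{k+1})\le F(x_k)$. For a success, the extra factor $k^2$ in (3.7) subtracts exactly $2\eta/k$, which is covered by the reduction (3.6).

Since $\sum1/(k\log k)$ diverges, (3.9) implies $V_k\to-\infty$. This contradicts $V_k\ge F(x_k)\ge\inf F>-\infty$. $\square$

## 4. Discussion

When every success satisfies $\Delta_{k+1}\le\gamma\Delta_k$, the classical theory needs only the divergence of $\sum1/b_k$, where $b_k$ is a positive nondecreasing upper bound on $\|B_k\|$ (see Theorem 3.4 of Rieussec and Bastin, 2026, for example). One may ask whether the same criterion holds under (2.2), in which case the logarithm in (3.9) would be an artefact of our argument. The following example shows that it does not.

Let $n=1$, $F(x)=e^{-x}$ and $x_1=0$, so that (1.4) holds with $\Lambda=1$. Take $\alpha=\beta=\rho_*=\frac12$, $\Delta_1=\Delta_*=1$ and

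$$B_k=-b_k,\qquad b_k=k\,(1+\log k). \tag{4.1}$$

Then $\sum1/b_k$ diverges, and $s_k=\widehat s_k=\Delta_k$. After a failure we keep $x_k$ and halve the radius. After a success we set $x_{k+1}=x_k+\Delta_k$ and $\Delta_{k+1}=1$. These rules obey (2.1)–(2.3).

The reduction in $F$ at the trial point is at most $e^{-x_k}\Delta_k$, while $P_k=e^{-x_k}\Delta_k+\frac12b_k\Delta_k^2$. Because $x_k\ge0$, a success requires $\Delta_k\le2/b_k$. Let $k(q)\ge q$ be the iteration number of the $q$-th success, with $k(0)=0$. Then

$$2^{\,1+k(q-1)-k(q)}=\Delta_{k(q)}\le2/b_{k(q)}\le2/q. \tag{4.2}$$

Hence $k(q)-k(q-1)\ge\log q$, which gives $k(q)\ge\log(q!)\ge\frac12q\log q$ and $b_{k(q)}\ge\frac12q(\log q)^2$. Therefore $\sum_q1/b_{k(q)}$ is finite. It follows that the points $x_k$ are bounded, so $|F'(x_k)|$ stays away from zero.

Thus the theorem becomes false if (2.4) is relaxed to allow growth of order $k\log k$, even when the radii are bounded. The cause is that a jump to $\Delta_*$ can be followed by a run of order $\log k$ failures. The second term of (3.8) spreads the reduction from one success over such a run, which is why every iteration can be credited with progress of order $1/(k\log k)$.

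The proof also covers two extensions that Powell (2008) mentions. If $s_k$ achieves only a fixed fraction $\theta\in(0,1]$ of the model reduction of the Cauchy step, then the second part of (3.2) becomes $P_k\ge\frac12\theta\varepsilon r_k$, and it suffices to multiply the right hand side of (3.1) and the formula for $\eta$ by $\theta$, choosing $\delta$ accordingly. Further, $F$ may include a barrier that takes the value $+\infty$, provided that $F(x_1)$ is finite, that $F$ is lower semicontinuous, and that $F$ is finite near and differentiable at every point of $\mathcal L$. Indeed, the function (3.4) still attains its minimum, and it is differentiated only there.

Finally, the argument bounds the number of iterations. If the test (1.2) fails for $k=1,\ldots,N$, where $N\ge m$, then (3.9) holds for $m\le k\le N$. Summation and comparison with an integral give

$$\log(1/\sigma)\,\{\log\log N-\log\log m\}\le\frac{F(x_1)-\inf F}{\eta}+\frac{\log z_m}{m\log m}. \tag{4.3}$$

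Let $\varepsilon\to0$ with the other data fixed. We may take $\delta$ proportional to $\varepsilon$, so $\eta$ is proportional to $\varepsilon^2$, and we may take $m$ of order $1/\varepsilon$. The last term of (4.3) is then bounded, because $\Delta_m\le\gamma^m\max[\Delta_1,\Delta_*]$. Hence $\log\log N=O(\varepsilon^{-2})$, in agreement with the doubly exponential estimate sketched at the end of Powell (2008).
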